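# Fourth-Order Error Floors for Single-Timescale Neural Actor-Critic in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-timescale neural actor-critic (AC) on one Markovian trajectory is known to reach a mean squared policy gradient of $\mathcal O(\log^2T/\sqrt T)+\widetilde{\mathcal O}(m^{-1/2})+\mathcal O(\epsilon_{\rm app})$. Here $T$ is the number of iterations, $m$ the critic's width, and $\epsilon_{\rm app}$ its approximation error. That bound rests on a conditioning constant which, as we show, must vanish as the width grows. For the same algorithm we prove the bound $\mathcal O(T^{-1/2})+\widetilde{\mathcal O}(m^{-2})+\mathcal O(\epsilon^4)$, in expectation and with high probability, with no conditioning assumption. The error $\epsilon$ measures how well the critic's tangent features approximate the value function and the policy derivatives of both the value function and the stationary distribution. Its exponent $4$ is optimal. For smooth MDPs on the sphere and randomly initialized deep ELU critics, we verify every hypothesis on the critic and obtain $\mathcal O(T^{-1/2}+m^{-2}\log^2m)$ with no further error term.

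## 1 Introduction

An actor-critic method improves a policy while it learns that policy's value function. In the **single-timescale** form, each observed transition produces one update of each, with proportional stepsizes. The critic is never given time to settle, so the two errors must be controlled together.

Olshevsky & Gharesifard (2023) and Chen & Zhao (2024; 2025) did this for linear critics, and Tian et al. (2024) for deep critics on finite MDPs. Our starting point is an anonymous manuscript, cited as [An], which treats deep critics, continuous spaces and average reward. Its Theorem 4.9 bounds the averaged reward error, critic error and squared policy gradient by
$$\mathcal O(\log^2T/\sqrt T)+\widetilde{\mathcal O}(m^{-1/2})+\mathcal O(\epsilon_{\rm app}).\tag{1}$$
Chen et al. (2026) also report a rate of $\widetilde{\mathcal O}(T^{-1/2})$ in this setting.

The bound (1) leaves two questions. First, the terms that do not decay with $T$ are first order in the critic's imperfections, and it is unclear whether the actor really suffers this much. Second, the proof makes the critic contract at a rate $\lambda_*$ in every parameter direction. It then divides the width term by $\lambda_*$ and takes a stepsize ratio of $\mathcal O(\lambda_*)$. But $\lambda_*$ is at most of order one over the number of parameters (Proposition 4.6). Once this factor is counted, the width term in (1) no longer tends to zero.

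We address both questions without changing the algorithm.

**Table 1:** Bounds on the mean squared policy gradient of single-timescale AC.

| Reference | Critic | Conditioning needed | Iterations | Width | Approximation |
|---|---|---|---|---|---|
| Chen & Zhao (2024) | Linear | Yes | $\widetilde{\mathcal O}(T^{-1/2})$ | N/A | $\mathcal O(\epsilon_{\rm app})$ |
| Tian et al. (2024) | Deep | Yes | $\widetilde{\mathcal O}(T^{-1/2})$ | $\widetilde{\mathcal O}(m^{-1/2})$ | $\mathcal O(\epsilon_{\rm app})$ |
| [An] | Deep | Yes | $\widetilde{\mathcal O}(T^{-1/2})$ | $\widetilde{\mathcal O}(m^{-1/2})$ | $\mathcal O(\epsilon_{\rm app})$ |
| Theorem 4.8(b) | Deep | Yes | $\mathcal O(T^{-1/2})$ | None | $\mathcal O(\epsilon_{\rm app}^2)$ |
| Theorem 4.8(a) | Deep | **No** | $\mathcal O(T^{-1/2})$ | $\widetilde{\mathcal O}(m^{-2})$ | $\mathcal O(\epsilon^4)$ |
| Corollary 4.9 (smooth MDPs) | Deep ELU | **No** | $\mathcal O(T^{-1/2})$ | $\widetilde{\mathcal O}(m^{-2})$ | None |

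### 1.1 Main Contributions

- We prove that the error floor is of fourth order in the critic's approximation error and curvature. The constants and the stepsize ratio depend on no feature eigenvalue and on no parameter dimension. An approximation hypothesis (Assumption 4.4) replaces Assumptions 4.3–4.5 of [An].
- We prove this hypothesis for deep ELU networks on smooth MDPs. Width $\widetilde{\mathcal O}(T^{1/4})$ then suffices for the rate $T^{-1/2}$. The bound (1) would call for width about $T$ even if its constants were uniform.
- Under conditioning, the same proof needs no Assumption 4.4 and sharpens all three conclusions of [An] to $\mathcal O(T^{-1/2}+\epsilon_{\rm app}^2)$. It does not assume that the optimal critic is smooth.
- We show by example that the exponents in $\epsilon^4$ and $\epsilon_{\rm app}^2$ cannot be raised.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\mu(f)=\int f\,d\mu$, and $\partial_u$ for the derivative in $\theta$ along a unit vector $u$.

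## 2 Preliminaries

**Markov Decision Process.** The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel spaces. The transition kernel is $\mathcal P$, and the reward satisfies $|r|\le U_r$. A policy $\pi_\theta$, with $\theta\in\mathbb R^{d_\theta}$, induces a state kernel $P_\theta$, a mean reward $r_\theta(s)$, and a stationary law $\mu_\theta$. Define
$$J(\theta)=\mu_\theta(r_\theta),\qquad Z_\theta=\sum_{n\ge0}(P_\theta^n-\mathbf 1\mu_\theta),\qquad V_\theta=Z_\theta r_\theta .$$
Then $(I-P_\theta)Z_\theta f=f-\mu_\theta(f)$. For $f,g\in L^2(\mu_\theta)$, put
$$|f|_\theta^2=\operatorname{Var}_{\mu_\theta}(f),\qquad \mathcal E_\theta(f,g)=\mu_\theta\big(g\,(I-P_\theta)f\big).$$
The form $\mathcal E_\theta$ need not be symmetric. It is unchanged when a constant is added to either argument. We apply it to vector-valued $g$ coordinatewise.

The sensitivity of the stationary law is described by
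$$\xi^{(j)}_{\theta,u}=\frac{d(\partial_u^j\mu_\theta)}{d\mu_\theta},\qquad j=1,2.$$
These densities exist by Lemma C.1. The first is $\partial_u\log\mu_\theta$.

**Actor-Critic.** Let $\psi_\theta=\nabla_\theta\log\pi_\theta$. The policy gradient theorem (Sutton et al., 1999) states that
$$\nabla J(\theta)=\mathbb E\big[(r(s,a)+V_\theta(s'))\,\psi_\theta(a|s)\big],\qquad (s,a,s')\sim\mu_\theta\otimes\pi_\theta\otimes\mathcal P.\tag{2}$$
AC substitutes a learned function for $V_\theta$ and subtracts a baseline.

## 3 The Single-Timescale Neural Actor-Critic Algorithm

### 3.1 Parameterization of the Value Function and Policy

The critic $\widehat V_\omega$ has parameters in the ball $\mathcal B=\{\omega\in\mathbb R^{d_\omega}:\|\omega-\omega_0\|\le R\}$. Its tangent features are $\phi(s)=\nabla_\omega\widehat V_{\omega_0}(s)$. The main theorem allows any critic and policy that satisfy the assumptions of Section 4.1.

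Our concrete example is the network of depth $K\ge2$ and width $m$ given by
$$s^{(0)}=s,\qquad s^{(k)}=m^{-1/2}\sigma(W^{(k)}s^{(k-1)}),\qquad \widehat V_\omega(s)=b^\top\big(s^{(K)}(\omega)-s^{(K)}(\omega_0)\big).\tag{3}$$
Here $\sigma$ is the ELU, equal to $t$ for $t\ge0$ and to $e^t-1$ for $t<0$. The vector $\omega$ collects the weight matrices, whose initial entries are independent $\mathcal N(0,1)$. The fixed vector $b$ consists of independent uniform signs.

Network (3) differs from that of [An] in two ways. It subtracts the initial output, as in Chizat et al. (2019). It also omits a second output factor $m^{-1/2}$, with which the critic could move by only $\mathcal O(Rm^{-1/2})$ on $\mathcal B$. The main theorem covers both versions.

### 3.2 Algorithm Design

**Algorithm 1** (from [An]). Start from $\theta_0$, $\omega_0$, $s_0$ and $\eta_0\in[-U_r,U_r]$. For $t=0,\dots,T-1$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$, put $r_t=r(s_t,a_t)$, and set
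$$\begin{aligned}
\delta_t&=r_t-\eta_t+\widehat V_{\omega_t}(s_{t+1})-\widehat V_{\omega_t}(s_t),\\
\eta_{t+1}&=\eta_t+\gamma(r_t-\eta_t),\\
\omega_{t+1}&=\operatorname{proj}_{\mathcal B}\big(\omega_t+\beta\delta_t\nabla\widehat V_{\omega_t}(s_t)\big),\\
\theta_{t+1}&=\theta_t+\alpha\delta_t\psi_{\theta_t}(a_t|s_t).
\end{aligned}$$
We keep the stepsizes $\alpha=c/\sqrt T$ and $\beta=\gamma=1/\sqrt T$ of [An].

## 4 Analysis of Single-Timescale Neural Actor-Critic

### 4.1 Assumptions

**Assumption 4.1 (Wide critic).** For all $s$, we have $|\widehat V_{\omega_0}(s)|\le L$ and $\|\phi(s)\|\le L$. The map $\omega\mapsto\nabla\widehat V_\omega(s)$ is $H$-Lipschitz on $\mathcal B$, where $HR^2\le1$.

Wide networks have $L=\mathcal O(1)$ and $H=\widetilde{\mathcal O}(m^{-1/2})$; see Lemma C.5 of [An] and Proposition 4.7 below.

**Assumption 4.2 (Uniform ergodicity).** There are $C_{\rm mix}$ and $\rho<1$ such that $d_{TV}(P_\theta^n(s,\cdot),\mu_\theta)\le C_{\rm mix}\rho^n$ for all $\theta,s,n$.

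**Assumption 4.3 (Smooth policy).** The policy has a positive density with respect to a measure that does not depend on $\theta$. Moreover $\|\psi_\theta\|\le B$ and $\|\nabla_\theta\psi_\theta\|\le L_l$, and $\nabla_\theta\psi_\theta$ is continuous in $\theta$ uniformly in $(s,a)$.

These two are Assumptions 4.6 and 4.7 of [An], with continuity of the Hessian added. No modulus of continuity enters our bounds. We also need **one** of the next two assumptions.

**Assumption 4.4 (Tangent approximation).** There are $\Gamma\ge0$ and $\epsilon\in(0,1]$ with the following property. For all $\theta$, all unit $u$, and each
$$f\in\big\{V_\theta-\widehat V_{\omega_0},\ \partial_uV_\theta,\ \partial_u^2V_\theta,\ \xi^{(1)}_{\theta,u},\ \xi^{(2)}_{\theta,u}\big\},\tag{4}$$
some $w$ satisfies $\|w\|\le\Gamma$ and $|f-\phi^\top w|_\theta\le\epsilon$.

The vector $w$ may depend on $(\theta,u)$ in any way, and the algorithm never computes it. Adding features cannot make this assumption fail.

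**Assumption 4.5 (Conditioning).** There is $\lambda>0$ such that $|\phi^\top v|_\theta^2\ge\lambda\|v\|^2$ for all $\theta$ and $v$.

Let $\omega^*(\theta)\in\mathcal B$ be any measurable selection, such as the optimal critic of [An]. Put $\epsilon_{\rm app}=\sup_\theta|\widehat V_{\omega^*(\theta)}-V_\theta|_\theta$. In Eq. (22) of [An], the regularity and exploration assumptions are used through the inequality
$$\mathcal E_\theta\big(\widehat V_\omega-\widehat V_{\omega^*(\theta)},\widehat V_\omega-\widehat V_{\omega^*(\theta)}\big)\ge\lambda_*\|\omega-\omega^*(\theta)\|^2\quad\text{for all }\theta\text{ and }\omega\in\mathcal B.\tag{5}$$

**Proposition 4.6 (Conditioning degenerates with width).** *Under Assumption 4.1, inequality (5) forces $\lambda_*\le2(L+HR)^2/d_\omega$. If $HR\le\sqrt{\lambda_*/8}$, then (5) implies Assumption 4.5 with $\lambda=\lambda_*/8$.*

Assumption 4.5 likewise forces $\lambda\le L^2/d_\omega$. We include it to allow a direct comparison with (1). Assumption 4.4, in contrast, can hold with constants that are uniform in the width.

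**Proposition 4.7 (Generality of Assumption 4.4).** *Let $\mathcal S$ be the unit sphere of $\mathbb R^d$, $d\ge2$, with uniform law $\nu$, and put $\ell=2d+8$. Suppose that Assumption 4.3 holds and that:*

*(a) $P_\theta(s,ds')=p_\theta(s,s')\nu(ds')$ with $p_\theta\ge p_{\min}>0$;*

*(b) $\theta\mapsto p_\theta$ and $\theta\mapsto r_\theta$ are $C^2$ maps into $C^\ell(\mathcal S^2)$ and $C^\ell(\mathcal S)$, bounded together with their first two derivatives.*

*Then Assumption 4.2 holds. For each $\iota\in(0,1)$ there is a constant $C$, independent of $m\ge2$ and $R\in[1,\sqrt m]$, with the following property. With probability at least $1-\iota$, network (3) satisfies the bounds in Assumptions 4.1 and 4.4 with*
$$L=\Gamma=C,\qquad \epsilon=C/\sqrt m,\qquad H=CR\sqrt{\log m/m}.$$

For fixed $R$, the side conditions $\epsilon\le1$ and $HR^2\le1$ then hold for all large $m$.

### 4.2 Finite-Time Analysis

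Without conditioning, the critic's parameter need not be identifiable. We therefore measure the critic by its stationary mean temporal-difference (TD) update,
$$\bar g(\omega,\theta)=\mathbb E\big[(r(s,a)-J(\theta)+\widehat V_\omega(s')-\widehat V_\omega(s))\nabla\widehat V_\omega(s)\big].$$
With $y_t=\eta_t-J(\theta_t)$, the total error is
$$\Delta_T=\frac1T\sum_{t<T}\Big(y_t^2+\|\bar g(\omega_t,\theta_t)\|^2+\|\nabla J(\theta_t)\|^2\Big).$$
The *problem constants* are $U_r,L,C_{\rm mix},\rho,B,L_l$, together with $\Gamma$ in part (a) below and $\lambda$ in part (b).

**Theorem 4.8.** *There are positive numbers $R_0$, $c_0(R)$ and $C(R,c)$, otherwise depending only on the problem constants, such that the following holds. Run Algorithm 1 with $R\ge R_0$, $0<c\le c_0(R)$ and any $T\ge1$, under Assumptions 4.1–4.3.*

*(a) Under Assumption 4.4,*
$$\mathbb E\Delta_T\le C\big(T^{-1/2}+H^4+\epsilon^4\big),\qquad \frac1T\sum_{t<T}\mathbb E|\widehat V_{\omega_t}-V_{\theta_t}|_{\theta_t}^2\le C\big(T^{-1/4}+H^2+\epsilon^2\big).$$

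*(b) Under Assumption 4.5,*
$$\mathbb E\Delta_T+\frac1T\sum_{t<T}\mathbb E\|\omega_t-\omega^*(\theta_t)\|^2\le C\big(T^{-1/2}+\epsilon_{\rm app}^2\big).$$

*For any $\iota\in(0,1)$, these bounds also hold without expectations, with probability at least $1-\iota$, when $T$ is replaced by $T/\log(2/\iota)$ on the right.*

For wide networks $H^4=\widetilde{\mathcal O}(m^{-2})$. Note that in part (a) the floor for the actor is the square of the floor for the value error. Taking $R=R_0$ and $c=c_0(R_0)$ for the constants of Proposition 4.7 gives the following.

**Corollary 4.9.** *In the setting of Proposition 4.7, fix the depth and $\iota\in(0,1/2)$. There are $R,c,m_0,C$, independent of $m$ and $T$, such that for each $m\ge m_0$ and $T\ge1$, with probability at least $1-2\iota$,*
$$\Delta_T\le C\Big(\frac1{\sqrt T}+\frac{\log^2m}{m^2}\Big).$$

Appendix E explains the proof, and Appendix F carries it out.

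## 5 An Example

Fix $\epsilon_1,\epsilon_2\in(0,1/2]$. States are pairs $(v,n)\in\{\pm1\}^2$ and actions are signs. The policy is $\pi_\theta(a)=\frac12(1+\frac a2\sin\theta)$. After action $a$, the next $v$ has mean $\epsilon_2a$, and the next $n$ is an independent uniform sign. The reward is $\epsilon_1v$, and the critic is $\widehat V_\omega(v,n)=\omega n$. Start from $\theta_0=\omega_0=\eta_0=0$.

**Proposition 5.1 (The exponents are optimal).** *This example satisfies Assumptions 4.1–4.5 with absolute problem constants, $H=0$, $\epsilon=\max\{\epsilon_1,\epsilon_2\}$ and $\epsilon_{\rm app}=\epsilon_1$. If $c\le1/(4+4R)$, then $\mathbb E\|\nabla J(\theta_t)\|^2\ge\epsilon_1^2\epsilon_2^2/8$ for all $t\le T$.*

The choice $\epsilon_1=\epsilon_2$ matches $\epsilon^4$ in Theorem 4.8(a). The choice $\epsilon_2=1/2$ matches $\epsilon_{\rm app}^2$ in part (b). It also shows that approximating the value function alone cannot give a fourth-order floor.

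## 6 Conclusion and Discussion

When a critic's features also approximate the sensitivity of the stationary law, ordinary TD learning cancels the leading part of the actor's bias. This yields a fourth-order floor and a stepsize ratio that stays constant as the network widens.

The result has several limits. In $T$ we remove logarithms but keep the exponent $1/2$. The projection radius must exceed a constant. In part (a), the squared value error decays only at rate $T^{-1/4}$. We do not claim that $m^{-2}$ is optimal for a particular architecture, and we do not track the dependence on depth.

# Appendix

## A Related Work

**AC methods.** The closest results are those in Table 1 and Chen et al. (2026). Other guarantees concern different algorithms. Kumar et al. (2026) and Hamza & Chen (2026) study the sample complexity of tabular single-loop variants. Dong et al. (2026) obtain a faster transient, up to a floor, with corrected momentum and a least-squares critic. Wang et al. (2024) avoid the critic's approximation error through policy-dependent compatible features. Xu et al. (2021) obtain a doubly robust bias by training additional critics. For a fixed policy, Cayci et al. (2021) analyze neural TD without eigenvalue assumptions.

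**Borrowed tools.**

- The bias identity in Lemma C.5 is the average-reward form of Theorem 1 of Wen et al. (2021). The function $\nabla\log\mu_\theta$ was studied by Morimura et al. (2010).
- The use of $\mathcal E_\theta$ for TD follows Ollivier (2018) and Liu & Olshevsky (2021).
- Lemma C.3 adapts the lemma of Céa (1964). The matrix in Lemma C.4 is modeled on square-function estimates for sectorial operators (McIntosh, 1986).
- Chen & Zhao (2025) use a joint Lyapunov function for AC. Our treatment of Markovian noise is the Poisson-equation method (Benveniste et al., 1990; Karimi et al., 2019).
- Proposition 4.7 uses the curvature argument of Liu et al. (2020) and harmonic analysis in the manner of Bach (2017) and Bietti & Bach (2021).

## B Additional Notations

Translate the parameters so that $\omega_0=0$, and take $R\ge1$ and $c\le1$. Constants may change from line to line, subject to these rules:

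- $C_0$ depends only on the problem constants, and in particular not on $R$.
- $C$ may also depend on $R$.
- $C'$ may also depend on $R$ and $c$.

We prove both parts of the theorem together, using the following parameters.

| | $\bar\epsilon$ | $\kappa$ | $\zeta$ |
|---|---|---|---|
| Part (a) | $\max\{\epsilon,HR^2\}$ | $\bar\epsilon^2$ | $\bar\epsilon^2$ |
| Part (b) | $1$ | $0$ | $\epsilon_{\rm app}$ |

In both cases $HR^2\le\bar\epsilon\le1$ and $\kappa\le\min\{\bar\epsilon^2,\zeta\}$. The ridge $\kappa$ appears only in the analysis. Define
$$\langle v,A_\theta w\rangle=\mathcal E_\theta(\phi^\top w,\phi^\top v)+\kappa\langle v,w\rangle,\qquad \|v\|_A^2=\langle v,A_\theta v\rangle,$$
$$[f]_\theta=\min_w\big\{\|w\|+|f-\phi^\top w|_\theta/\bar\epsilon\big\}.$$
The matrix $A_\theta$ is invertible by Lemma C.2.

The nonlinear part of the critic is $N_\omega=\widehat V_\omega-\widehat V_0-\phi^\top\omega$. By Assumption 4.1, uniformly in $s$,
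$$|N_\omega|\le\bar\epsilon,\qquad \|\nabla N_\omega\|\le\bar\epsilon/R,\qquad \nabla N_\omega\text{ is }\bar\epsilon\text{-Lipschitz in }\omega.\tag{6}$$
Set
$$\mathcal G_\theta f=A_\theta^{-1}\mathcal E_\theta(f,\phi),\qquad x(\theta,\omega)=\mathcal G_\theta(V_\theta-\widehat V_0-N_\omega).$$
We call $x$ the *reference critic*. Finally, put
$$e=\widehat V_\omega-V_\theta,\qquad y=\eta-J(\theta),\qquad z=\omega-x,\qquad F=A_\theta z=\mathcal E_\theta(e,\phi)+\kappa\omega.\tag{7}$$

The iterate $X=(\theta,\omega,\eta)$ stays in $\mathcal X=\mathbb R^{d_\theta}\times\mathcal B\times[-U_r,U_r]$. For a transition $O=(s,a,s')$ with TD error $\delta$, let
$$h(X,O)=\big(c\,\delta\,\psi_\theta(a|s),\ \delta\,\nabla\widehat V_\omega(s),\ r(s,a)-\eta\big).$$
Before projection, Algorithm 1 adds $\beta h(X_t,O_t)$ to $X_t$. Let $\bar h(X)=(\dot\theta,\dot\omega,\dot\eta)$ be the mean of $h$ under $\mu_\theta\otimes\pi_\theta\otimes\mathcal P$. For a function $U$ on $\mathcal X$, write $\dot U=\langle\nabla U,\bar h\rangle$.

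## C Preliminary Lemmas

**Lemma C.1 (Regularity of the chain).** *Under Assumptions 4.2 and 4.3:*

*(i) $P_\theta$ and $Z_\theta$ (in operator norm on bounded functions), $\mu_\theta$ (in total variation), $V_\theta$ (in supremum norm) and $J$ are $C^2$ in $\theta$. They and their first two derivatives are bounded by $C_0$.*

*(ii) $|f|_\theta^2\le C_0\mathcal E_\theta(f,f)$ and $|\mathcal E_\theta(f,g)|\le2|f|_\theta|g|_\theta$.*

*(iii) For $j=1,2$ and bounded $f$, we have $\|(\partial_u^jP_\theta)f\|_{L^2(\mu_\theta)}\le C_0|f|_\theta$. The density $\xi^{(j)}_{\theta,u}$ exists, has mean zero, and satisfies $|\xi^{(j)}_{\theta,u}|_\theta\le C_0$.*

**Lemma C.2 (Relative bounds).** *Every $f$ in (4) has $[f]_\theta\le C_0$. For all $v$, all bounded $f$, and $j=0,1,2$,*
$$|\phi^\top v|_\theta+\bar\epsilon\|v\|\le C_0\|v\|_A,\qquad \|v\|_A\le C_0\|v\|,\tag{8}$$
$$|(\partial_u^j\mathcal E_\theta)(f,\phi^\top v)|\le C_0|f|_\theta\|v\|_A.\tag{9}$$
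*In particular, $|\langle v,(\partial_u^jA_\theta)w\rangle|\le C_0\|v\|_A\|w\|_A$.*

**Lemma C.3 (Reference critic).** *The map $x$ and its derivative in $(\theta,\omega)$ are bounded by $C_0$, and the derivative is $C_0$-Lipschitz. Moreover,*
$$\|D_\omega x\|\le C_0/R,\qquad |e-\phi^\top z|_\theta\le C_0\bar\epsilon.$$

**Lemma C.4 (A Lyapunov matrix for the residual).** *Let $A$ be a real square matrix with symmetric part $S\succ0$. Write $\|E\|_{\rm rel}=\|S^{-1/2}ES^{-1/2}\|$, and suppose that $\|A\|_{\rm rel}\le M$ and $\|S\|\le M$. Then*
$$Q=Q(A)=\int_0^\infty(Ae^{-tA})^\top Ae^{-tA}\,dt$$
*is positive semidefinite. For all real vectors $z$ and real matrices $E$:*

*(i) $2\langle Qz,Az\rangle=\|Az\|^2$ and $\|Qz\|\le\frac M2\|Az\|$;*

*(ii) $|\langle z,DQ[E]z\rangle|\le(1+M)\|E\|_{\rm rel}\|z\|\|Az\|$;*

*(iii) $\|D^jQ[E,\dots,E]\|\le8M(M+1)^2\|E\|_{\rm rel}^j$ for $j=0,1,2$.*

**Lemma C.5 (Mean updates).** *We have $\dot\eta=-y$, $\dot\omega=\bar g-y\,\mu_\theta(\nabla\widehat V_\omega)$ and $\dot\theta=c(\nabla J+\Upsilon)$, where*
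$$\bar g=-\mathcal E_\theta(e,\nabla\widehat V_\omega),\qquad \langle\Upsilon,u\rangle=\mathcal E_\theta(e,\xi^{(1)}_{\theta,u}).$$

## D Proof of Propositions

**Proof of Proposition 4.6.** Put $\omega=\omega^*+tv$ in (5), divide by $t^2$, and let $t\downarrow0$. Since $\mathcal E_\theta(f,f)\le2|f|_\theta^2$, we get
$$2|\langle\nabla\widehat V_{\omega^*},v\rangle|_\theta^2\ge\lambda_*\|v\|^2.$$
The feasible directions $v$ contain an open half-space, so evenness and continuity extend this to every $v$. Summing over an orthonormal basis gives $\lambda_*d_\omega\le2(L+HR)^2$. Also $|\phi^\top v|_\theta\ge(\sqrt{\lambda_*/2}-HR)\|v\|$, which gives the second claim. ∎

**Proof of Proposition 4.7.** In this proof $C$ depends only on $\iota$, $K$, $d$ and the bounds on the MDP and policy. Condition (a) is a Doeblin condition, so Assumption 4.2 holds.

*Step 1: the functions in (4) are bounded in $C^\ell$.* Here $\widehat V_{\omega_0}=0$. Differentiate $V_\theta=r_\theta-J+P_\theta V_\theta$ and $\mu_\theta=\mu_\theta P_\theta$ up to twice. By (b) and Lemma C.1(i), the functions $\partial_u^jV_\theta$ and the $\nu$-densities of $\partial_u^j\mu_\theta$ are bounded in $C^\ell$. The density of $\mu_\theta$ lies in $[p_{\min},C]$. Hence each $\xi^{(j)}$ is bounded in $C^\ell$, and $|\cdot|_\theta\le C\|\cdot\|_{L^2(\nu)}$.

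*Step 2: the first-layer spectrum decays at most polynomially.* For $w\sim\mathcal N(0,I)$, Hermite expansion gives
$$\mathbb E[\sigma(w^\top s)\sigma(w^\top s')]=\sum_na_n^2(s^\top s')^n,\qquad a_n=\frac{\mathbb E[\sigma(G)\mathrm{He}_n(G)]}{\sqrt{n!}},$$
where $G$ is standard normal with density $\varphi$. Two integrations by parts give $a_n=I_{n-2}/\sqrt{n!}$, with $I_l=\int_{-\infty}^0e^t\mathrm{He}_l(t)\varphi(t)\,dt$. A further one gives $I_l=I_{l-1}-\varphi(0)\mathrm{He}_{l-1}(0)$. Thus
$$I_{n-2}=I_0-\varphi(0)\sum_{2i\le n-3}(-1)^i(2i-1)!!.$$
For large $n$, this alternating sum is at least half its last term in absolute value. That term has $2i\ge n-4$, and $((2i-1)!!)^2/(2i)!=4^{-i}\binom{2i}i\ge i^{-1/2}/2$. So $a_n^2\ge n^{-9/2}/C$ for all large $n$.

Let $\mathsf P_j$ be the Gegenbauer polynomial of degree $j$, normalized by $\mathsf P_j(1)=\max_{[-1,1]}|\mathsf P_j|=1$. By the Funk–Hecke formula, the kernel's eigenvalue on spherical harmonics of degree $j$ is
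$$\lambda_j=c_d\sum_na_n^2\int_{-1}^1t^n\mathsf P_j(t)(1-t^2)^{(d-3)/2}dt,\qquad c_d>0.$$
Every term is nonnegative, because $(s^\top s')^n$ is a positive semidefinite kernel.

Markov's polynomial inequality $|\mathsf P_j'|\le j^2$ gives $\mathsf P_j(t)\ge1-j^2(1-t^2)$ on $[0,1]$. When $n$ and $j$ have the same parity, the integral is therefore at least
$$\mathrm{Beta}\Big(\frac{n+1}2,\frac{d-1}2\Big)\Big(1-\frac{j^2(d-1)}{n+d}\Big).$$
Choose such an $n$, large enough for the bound on $a_n$, with $2dj^2\le n\le C(1+j)^2$. This yields
$$\lambda_j\ge(1+j)^{-(d+8)}/C.\tag{10}$$

*Step 3: approximating one harmonic.* Write $x_k=s^{(k)}(\omega_0)$. Let $\Omega_k$ be the event that the first $k$ initial weight matrices have norm at most $C\sqrt m$, with $C$ chosen so that $\mathbb P(\Omega_K)\ge1-\iota/3$. On $\Omega_k$ we have $\|x_k\|\le C$ for all $s$.

Define $\mathsf n(t)=(\mathbb E\sigma(tG)^2)^{1/2}$ and $\mathsf h(t)=\mathbb E\sigma'(tG)\in[1/2,1]$. Both are 1-Lipschitz. Let $n_0=1$ and $n_k=\mathsf n(n_{k-1})$.

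Given $x_{k-1}$, the variable $\|x_k\|$ has second moment $\mathsf n(\|x_{k-1}\|)^2$. By the Gaussian Poincaré inequality, its variance is at most $\|x_{k-1}\|^2/m$. Any nonnegative variable $D$ satisfies $\mathbb E(D-\sqrt{\mathbb ED^2})^2\le2\operatorname{Var}D$. Induction on $k$ gives, for each $s$,
$$\mathbb E\big[1_{\Omega_k}(\|x_k\|-n_k)^2\big]\le C/m.\tag{11}$$

Fix a harmonic $Y$ of degree $j$ with unit $L^2(\nu)$ norm. Let $g(w)=\lambda_j^{-1}\int\sigma(w^\top s)Y(s)\nu(ds)$. Then $|g(w)|\le\|w\|/\lambda_j$ and $\mathbb E[g(w)\sigma(w^\top s)]=Y(s)$, so $|Y|\le d/\lambda_j$. With $w_i$ the rows of $W_0^{(1)}$, define
$$u_1=m^{-1/2}(g(w_i))_{i\le m},\qquad u_{k+1}=\frac{W_0^{(k+1)}u_k}{\sqrt m\,\mathsf h(n_k)}.$$
We claim that for each $s$ and $1\le k\le K-1$,
$$\mathbb E\Big[1_{\Omega_k}\big(\|u_k\|^2+m(\langle u_k,x_k\rangle-Y(s))^2\big)\Big]\le C\lambda_j^{-2}.\tag{12}$$
For $k=1$, the inner product is an average of $m$ independent variables with mean $Y(s)$ and variance at most $C\lambda_j^{-2}$.

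For the inductive step, condition on the first $k$ layers. The mean of $\|u_{k+1}\|^2$ is at most $4\|u_k\|^2$. By Gaussian integration by parts, $\langle u_{k+1},x_{k+1}\rangle$ has mean $\vartheta\langle u_k,x_k\rangle$, where $\vartheta=\mathsf h(\|x_k\|)/\mathsf h(n_k)\in[0,2]$. Its variance is at most $12\|u_k\|^2\|x_k\|^2/m$. Now use (11) in the decomposition
$$\vartheta\langle u_k,x_k\rangle-Y=\vartheta(\langle u_k,x_k\rangle-Y)+(\vartheta-1)Y.\tag{13}$$
This proves (12).

Let $w_Y$ be the parameter direction whose only nonzero block is $bu_{K-1}^\top/(\sqrt m\,\mathsf h(n_{K-1}))$, in layer $K$. Then $\|w_Y\|\le2\|u_{K-1}\|$, and
$$\phi(s)^\top w_Y=\hat\vartheta\,\langle u_{K-1},x_{K-1}\rangle,\qquad \hat\vartheta=\frac{\sum_i\sigma'((W_0^{(K)}x_{K-1})_i)}{m\,\mathsf h(n_{K-1})}\in[0,2].$$
Independence of the rows and (11) give $\mathbb E[1_{\Omega_K}(\hat\vartheta-1)^2]\le C/m$. Decomposing as in (13) and integrating over $s$, we obtain
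$$\mathbb E[1_{\Omega_K}D_Y]\le C\lambda_j^{-2},\qquad D_Y:=\|w_Y\|^2+m\|\phi^\top w_Y-Y\|_{L^2(\nu)}^2.$$

*Step 4: approximating all smooth functions at once.* Let $Y$ range over an orthonormal basis of harmonics, with degrees $j_Y$. At most $C(1+j)^{d-2}$ of them have degree $j$. Put $\Xi=\sum_Y(1+j_Y)^{-2\ell}D_Y$. By (10),
$$\mathbb E[1_{\Omega_K}\Xi]\le C\sum_j(1+j)^{-d-2}\le C.$$
So $\Xi\le C$ on $\Omega_K$, outside an event of probability $\iota/3$.

For $f=\sum f_YY\in C^\ell$, take $w=\sum f_Yw_Y$. Cauchy–Schwarz gives
$$\|w\|+\sqrt m\,\|\phi^\top w-f\|_{L^2(\nu)}\le2\,\Xi^{1/2}\Big(\sum_Y(1+j_Y)^{2\ell}f_Y^2\Big)^{1/2}\le C\|f\|_{C^\ell}.$$
The last inequality holds because $\ell$ is even and the spherical Laplacian has eigenvalues $-j(j+d-2)$. Together with Step 1, this gives the claimed $\Gamma$ and $\epsilon$.

*Step 5: gradient and curvature.* Work on $\Omega_K$. Since $R\le\sqrt m$, all weight matrices in $\mathcal B$ have norm at most $C\sqrt m$. Put
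$$o_k=W^{(k)}s^{(k-1)},\quad D_k=\operatorname{diag}\sigma'(o_k),\quad q_K=b,\quad q_{k-1}=m^{-1/2}W^{(k)\top}D_kq_k.$$
Then $\|q_k\|\le C\sqrt m$ and $\nabla_{W^{(k)}}\widehat V_\omega=m^{-1/2}D_kq_ks^{(k-1)\top}$. Hence $L\le C$.

Let $\mathsf M(\omega)=\max_k\sup_s\|q_k\|_\infty\ge1$. Consider $\omega,\omega'\in\mathcal B$ at distance $t$, and write $\mathrm d$ for the difference of a quantity between them. The forward recursion gives $\|\mathrm do_k\|\le Ct$ and $\|\mathrm ds^{(k)}\|\le Ct/\sqrt m$. The backward recursion gives
$$\|\mathrm d(D_kq_k)\|\le\mathsf M(\omega)\|\mathrm do_k\|+\|\mathrm dq_k\|,\qquad \|\mathrm dq_{k-1}\|\le Ct+C\|\mathrm d(D_kq_k)\|.$$
Therefore $\|\mathrm dq_k\|\le C\mathsf M(\omega)t$ and $\|\mathrm d\nabla\widehat V\|\le C\mathsf M(\omega)t/\sqrt m$. The first bound, applied from $\omega_0$, shows that $\mathsf M\le CR\,\mathsf M(\omega_0)$ on $\mathcal B$.

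At $\omega_0$, each coordinate of $q_k$ has the form $\langle b,v\rangle$, with $v$ independent of $b$ and $\|v\|\le C$. The same recursions show that $q_k$ is $Cm$-Lipschitz in $s$. Apply Hoeffding's inequality on a $1/m$-net of $\mathcal S$ with at most $(3m)^d$ points. Outside an event of probability $\iota/3$, we get $\mathsf M(\omega_0)\le C\sqrt{\log m}$. This gives the claimed $H$. ∎

**Proof of Proposition 5.1.** The chain mixes in one step, and $|\psi_\theta|\le1$. Direct computation gives
$$J=\tfrac12\epsilon_1\epsilon_2\sin\theta,\qquad V_\theta=\epsilon_1v-J,\qquad |\xi^{(j)}|\le\epsilon_2.$$
So the assumptions hold with $U_r=L=\lambda=1$, $\Gamma=0$ and $\omega^*=0$.

Given the history through $s_t$, the TD error $\delta_t=\epsilon_1v_t-\eta_t+\omega_t(n_{t+1}-n_t)$ is independent of $a_t$. Hence $\theta_t$ is a martingale, and $\mathbb E\theta_t^2\le c^2(2+2R)^2\le1/2$. The claim follows from $\cos^2\theta\ge1-\theta^2$. ∎

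## E Proof Sketch

**Step 1: Reward estimation error analysis.** The error $y$ contracts, up to a term proportional to the actor's speed $\|\dot\theta\|$.

**Step 2: Critic error analysis.** The usual potential $\|z\|^2$ changes by as much as $\|z\|\|\dot\theta\|$ when the actor moves. Without conditioning, this cannot be absorbed. We use $\langle z,Q(A_\theta)z\rangle$ instead. It dissipates $\|F\|^2$, and the actor changes it by only $\mathcal O(\|F\|\|\dot\theta\|)$. An added boundary term handles the projection.

**Step 3: Policy gradient norm analysis.** By Lemma C.5, the actor's bias tests the value error against $\xi^{(1)}$, while $F$ tests it against $\phi$. Since $\xi^{(1)}$ is nearly a combination of features, the bias is a multiple of $F$ plus a product of two small errors. Its square is therefore of fourth order, up to $\|F\|^2$.

**Step 4: Interconnected system analysis.** A weighted sum of the three potentials decreases along the mean update. One Poisson equation transfers this to the sampled trajectory.

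## F Proof of Main Theorem

We take $R_0$ large enough, in terms of the problem constants, for the finitely many requirements below.

### F.1 Step 1: Reward estimation error analysis

By Lemma C.5 and $\|\nabla J\|\le C_0$,
$$\langle\nabla(y^2),\bar h\rangle=2y\big(-y-\langle\nabla J,\dot\theta\rangle\big)\le-y^2+C_0\|\dot\theta\|^2.\tag{14}$$

### F.2 Step 2: Critic error analysis

**Lemma F.1.** *For $R\ge R_0$, we have $\bar\epsilon\,|e|_\theta\le C_0(\|F\|+\zeta)$. In part (a), also $|e|_\theta^2\le C(\|F\|+\bar\epsilon^2)$. In part (b), also $\|\omega-\omega^*(\theta)\|\le C_0(\|F\|+\zeta)$.*

Lemma C.5 and (7) give $\bar g+F=\kappa\omega-\mathcal E_\theta(e,\nabla N_\omega)$. By (6), Lemma C.1(ii) and Lemma F.1,
$$\|\bar g+F\|\le\kappa R+\frac{2\bar\epsilon|e|_\theta}R\le\frac{C_0}R\|F\|+C\zeta.\tag{15}$$

Define the critic potential
$$\Psi(\theta,\omega)=\langle z,Q(A_\theta)z\rangle+\frac{\Lambda^2}R,\qquad \Lambda=\max\{0,\ \|F\|+\|\omega\|^2-R^2\}.$$

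**Lemma F.2.** *The function $\Psi$ and its gradient are bounded by $C$, and the gradient is $C$-Lipschitz. Furthermore:*

*(i) $\|\nabla_\omega\Psi\|\le C_0\|F\|$ and $\|\nabla_\theta\Psi\|\le C\|F\|$;*

*(ii) $\langle\nabla_\omega\Psi,F\rangle\ge(1-C_0/R)\|F\|^2$;*

*(iii) $\langle\nabla_\omega\Psi,\omega\rangle\ge0$ whenever $\|\omega\|=R\ge R_0$.*

By (15) and Lemma C.5, $\|\dot\omega+F\|\le C_0\|F\|/R+C(\zeta+|y|)$. Lemma F.2 then gives
$$\dot\Psi\le-(1-C_0/R)\|F\|^2+C\|F\|\big(\zeta+|y|+\|\dot\theta\|\big).$$
Take $R_0\ge4C_0$. By Young's inequality,
$$\dot\Psi\le-\tfrac12\|F\|^2+C\big(\zeta^2+y^2+\|\dot\theta\|^2\big).\tag{16}$$

### F.3 Step 3: Policy gradient norm analysis

Fix a unit vector $u$. By Lemma C.2, some $w$ has $\|w\|\le C_0$ and $|\xi^{(1)}_{\theta,u}-\phi^\top w|_\theta\le C_0\bar\epsilon$. Lemma C.5 and (7) give
$$\langle\Upsilon,u\rangle=\langle F-\kappa\omega,w\rangle+\mathcal E_\theta\big(e,\xi^{(1)}_{\theta,u}-\phi^\top w\big)\le C_0\big(\|F\|+\kappa R+\bar\epsilon|e|_\theta\big).$$
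By Lemma F.1, $\|\Upsilon\|\le C(\|F\|+\zeta)$. Since $\dot\theta=c(\nabla J+\Upsilon)$,
$$-\frac2c\dot J=-\|\nabla J\|^2-\frac{\|\dot\theta\|^2}{c^2}+\|\Upsilon\|^2\le-\|\nabla J\|^2-\frac{\|\dot\theta\|^2}{c^2}+C(\|F\|^2+\zeta^2).\tag{17}$$

### F.4 Step 4: Interconnected system analysis

Let $C_*\ge1$ bound the constants in (14), (16) and (17). It does not depend on $c$. Set
$$k_1=2(C_*+1),\qquad k_2=k_1C_*+1,\qquad c_0=\big((k_1+k_2)C_*\big)^{-1/2},$$
$$U=-\frac2cJ+k_1\Psi+k_2y^2.$$
For $c\le c_0$, add the three inequalities with these weights. The coefficient of $\|\dot\theta\|^2$ is nonpositive, so
$$\dot U\le-\big(\|\nabla J\|^2+\|F\|^2+y^2\big)+C\zeta^2.\tag{18}$$

**Lemma F.3 (Projection and Markovian noise).** *There are martingale differences $M_t$ with $|M_t|\le C'$ such that*
$$-\sum_{t<T}\dot U(X_t)\le C'\sqrt T+\sum_{t<T}M_t.$$

**Proof of Theorem 4.8.** Combining (18) with Lemma F.3 gives
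$$\frac1T\sum_{t<T}\big(\|\nabla J(\theta_t)\|^2+\|F_t\|^2+y_t^2\big)\le\frac{C'}{\sqrt T}+C\zeta^2+\frac1T\sum_{t<T}M_t.\tag{19}$$
The last term has mean zero. By the Azuma–Hoeffding inequality, it is at most $C'\sqrt{\log(2/\iota)/T}$ with probability at least $1-\iota$.

By (15), $\|\bar g\|\le C(\|F\|+\zeta)$, so (19) bounds $\Delta_T$. In part (a), $\zeta^2\le\epsilon^4+H^4R^8$. In part (b), $\zeta^2=\epsilon_{\rm app}^2$.

The parameter bound in (b) follows from (19) and Lemma F.1. The value bound in (a) follows in the same way, after Jensen's inequality bounds the mean of $\|F_t\|$ by its root mean square. ∎

## G Proof of Preliminary Lemmas

We drop the subscript $\theta$ where it is fixed.

**Proof of Lemma C.1.** (i) We have
$$\partial_u\pi=\pi\,\partial_u\log\pi,\qquad \partial_u^2\pi=\pi\big((\partial_u\log\pi)^2+\partial_u^2\log\pi\big),\qquad |\log(\pi_{\theta'}/\pi_\theta)|\le B\|\theta'-\theta\|.$$
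By Assumption 4.3, $\theta\mapsto\pi_\theta(\cdot|s)$ is $C^2$ in total variation with bounded derivatives, uniformly in $s$. The claim follows for $P_\theta$, and likewise for $r_\theta$.

Assumption 4.2 gives $\|Z_\theta\|\le2C_{\rm mix}/(1-\rho)$. Stationarity gives $\mu_{\theta'}-\mu_\theta=\mu_{\theta'}(P_{\theta'}-P_\theta)Z_\theta$. Thus, for $\theta'$ near $\theta$,
$$\mu_{\theta'}=\mu_\theta\big[I-(P_{\theta'}-P_\theta)Z_\theta\big]^{-1}.$$
Differentiating at $\theta'=\theta$ proves the claim for $\mu$. The remaining claims follow from $Z=(I-P+\mathbf1\mu)^{-1}-\mathbf1\mu$, $V=Zr_\theta$ and $J=\mu(r_\theta)$.

(ii) The upper bound holds because $P$ is a contraction on $L^2(\mu)$. For the other, fix $n\ge1$ with $C_{\rm mix}\rho^n\le1/16$. The signed kernel $D=P^n-\mathbf1\mu$ satisfies $|D|(s,\mathcal S)\le1/8$ and $\mu|D|\le2\mu$. By Cauchy–Schwarz, its norm on $L^2(\mu)$ is at most $1/2$. For centered $f$ and a stationary chain $(s_i)$,
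$$|f|_\theta^2\le2|f|_\theta^2-2\mu(fDf)=\mathbb E(f(s_n)-f(s_0))^2\le n^2\,\mathbb E(f(s_1)-f(s_0))^2=2n^2\mathcal E(f,f).$$

(iii) We have $(\partial_u^jP)f(s)=\mathbb E[(\partial_u^j\pi/\pi)(f(s')-\mu(f))\mid s]$, and the ratio $\partial_u^j\pi/\pi$ is bounded. Jensen's inequality and stationarity give the first claim.

For bounded $g$, part (ii) gives $|Zg|_\theta^2\le C_0\mathcal E(Zg,Zg)\le C_0|Zg|_\theta|g|_\theta$, so $|Zg|_\theta\le C_0|g|_\theta$. Differentiate $\mu(I-P)=0$ and apply the result to $Zg$:
$$(\partial_u\mu)(g)=\mu\big((\partial_uP)Zg\big),\qquad(\partial_u^2\mu)(g)=2(\partial_u\mu)\big((\partial_uP)Zg\big)+\mu\big((\partial_u^2P)Zg\big).$$
The first expression, and then the second, is at most $C_0|g|_\theta$ in absolute value. The Riesz representation theorem supplies the densities and their bounds. Taking $g=1$ shows that they have mean zero. ∎

**Proof of Lemma C.2.** In part (a), the functions in (4) have $[f]_\theta\le\Gamma+1$. In part (b), take $w=0$ and use Lemma C.1. The bounds (8) follow from Lemma C.1(ii), using $\kappa=\bar\epsilon^2$ in part (a) and Assumption 4.5 in part (b).

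For (9), put $g=\phi^\top v$. Every $\mathcal E_\theta$ ignores additive constants, so its derivatives do too. We may therefore center $f$ and $g$ under $\mu_\theta$ at the given $\theta$. With $\xi^{(0)}=1$, Leibniz's rule gives
$$(\partial_u^j\mathcal E)(f,g)=\sum_{i\le j}\binom ji\mu\Big(\xi^{(i)}g\cdot\big(\partial_u^{j-i}(I-P)\big)f\Big).$$
By Lemma C.1, the factor containing $f$ has $L^2$ norm at most $C_0|f|_\theta$.

For $i=1,2$, the function $\xi^{(i)}$ is centered and $[\xi^{(i)}]_\theta\le C_0$. Hence it is the sum of a function $(\phi-\mu(\phi))^\top w$, bounded by $C_0$, and a function of $L^2$ norm at most $C_0\bar\epsilon$. So for $i=0,1,2$,
$$\|\xi^{(i)}g\|_{L^2(\mu)}\le C_0\big(|g|_\theta+\bar\epsilon\|g\|_\infty\big)\le C_0\|v\|_A,$$
by $\|g\|_\infty\le2L\|v\|$ and (8). Cauchy–Schwarz proves (9). The last assertion follows from (8), (9) and $\kappa\le\bar\epsilon^2$. ∎

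**Proof of Lemma C.3.**

*Step 1: a stability estimate.* Suppose that $[f]_\theta\le n$ and that a vector $\tilde x$ satisfies
$$|\mathcal E(\phi^\top\tilde x-f,\phi^\top v)+\kappa\langle\tilde x,v\rangle|\le n\bar\epsilon\|v\|_A\quad\text{for all }v.$$
Let $w$ attain $[f]_\theta$, and test with $v=\tilde x-w$. By (8), (9) and $\kappa\le\bar\epsilon^2$,
$$\|v\|_A^2\le n\bar\epsilon\|v\|_A+\mathcal E(f-\phi^\top w,\phi^\top v)-\kappa\langle w,v\rangle\le C_0n\bar\epsilon\|v\|_A.$$
Using (8) once more, we conclude that
$$\|\tilde x\|+|\phi^\top\tilde x-f|_\theta/\bar\epsilon\le C_0n.\tag{20}$$

*Step 2: derivatives in $\theta$.* Let $f_\theta$ be a $C^2$ family of bounded functions with $[\partial_u^jf_\theta]_\theta\le n$ for $j\le2$. Put $\tilde x=\mathcal G_\theta f_\theta$ and $d_j=\phi^\top\partial_u^j\tilde x-\partial_u^jf_\theta$. The definition of $\mathcal G_\theta$ reads $\mathcal E(d_0,\phi^\top v)+\kappa\langle\tilde x,v\rangle=0$. Differentiating it gives
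$$\mathcal E(d_j,\phi^\top v)+\kappa\langle\partial_u^j\tilde x,v\rangle=-\sum_{i<j}\binom ji(\partial_u^{j-i}\mathcal E)(d_i,\phi^\top v).$$
Apply (9) and (20) successively for $j=0,1,2$. This yields
$$\|\partial_u^j\tilde x\|+|d_j|_\theta/\bar\epsilon\le C_0n.\tag{21}$$
Mixed second derivatives are bounded by polarization.

*Step 3: the two parts of $x$.* By Lemma C.2, (21) applies to $f_\theta=V_\theta-\widehat V_0$ with $n=C_0$. It also applies to any fixed bounded $f$ with $n=\|f\|_\infty/\bar\epsilon$. Thus $\mathcal G_\theta$ and its first two derivatives have norm at most $C_0/\bar\epsilon$ as operators on bounded functions, and $|\phi^\top\mathcal G_\theta f-f|_\theta\le C_0\|f\|_\infty$.

Now $x=\mathcal G_\theta(V_\theta-\widehat V_0)-\mathcal G_\theta N_\omega$. In the second term, the factor $\bar\epsilon$ in each bound of (6) cancels the factor $1/\bar\epsilon$. This gives all the bounds on $x$ and its derivative. The last claim follows from $e-\phi^\top z=\phi^\top x-(V_\theta-\widehat V_0-N_\omega)$. ∎

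**Proof of Lemma C.4.** Write $\|w\|_S^2=\langle w,Sw\rangle$ and $w_t=e^{-tA}w$. Since $\frac d{dt}\|w_t\|^2=-2\|w_t\|_S^2$,
$$\int_0^\infty\|w_t\|_S^2\,dt=\tfrac12\|w\|^2.\tag{22}$$
Differentiating the integrand of $Q$ in $t$ and integrating gives
$$A^\top Q+QA=A^\top A.\tag{23}$$
Positive semidefiniteness is clear from the definition.

(i) The identity follows from (23). Put $v_t=Az_t=e^{-tA}Az$. By Cauchy–Schwarz and (22),
$$\langle Qz,w\rangle=\int\langle v_t,Aw_t\rangle\,dt\le M\int\|v_t\|_S\|w_t\|_S\,dt\le\tfrac M2\|Az\|\|w\|.$$

(ii) Put $Q'=DQ[E]$. Differentiating (23) gives $A^\top Q'+Q'A=E^\top(A-Q)+(A-Q)^\top E$. Hence, with $q_t=Qz_t$,
$$\langle z,Q'z\rangle=2\int\langle Ez_t,v_t-q_t\rangle\,dt.\tag{24}$$
By (23), $\frac d{dt}q_t=A^\top(q_t-v_t)$. Therefore $\frac12\frac d{dt}\|q_t\|^2=\|q_t\|_S^2-\langle Aq_t,v_t\rangle$. Integrating over $[0,\infty)$,
$$\int\|q_t\|_S^2\,dt=\int\langle Aq_t,v_t\rangle\,dt-\tfrac12\|q_0\|^2\le M\int\|q_t\|_S\|v_t\|_S\,dt.$$
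So $\int\|q_t\|_S^2\,dt\le M^2\|Az\|^2/2$. Insert this and (22) into (24), and apply Cauchy–Schwarz.

(iii) Let $\tau$ be complex with $|\tau|\|E\|_{\rm rel}\le1/2$, and put $\tilde A=A+\tau E$. For complex $w$,
$$\operatorname{Re}\langle\tilde Aw,w\rangle\ge\tfrac12\|w\|_S^2,\qquad\|\tilde Aw\|\le\sqrt M(M+1)\|w\|_S.$$
The computation behind (22) now gives $\int\|\tilde Ae^{-t\tilde A}w\|^2dt\le M(M+1)^2\|w\|^2$.

Define $Q(\tilde A)$ by the same integral, with the transpose taken without conjugation. The integral converges uniformly in $\tau$, so it is holomorphic. By Cauchy–Schwarz its norm is at most $M(M+1)^2$. Cauchy's estimates at $\tau=0$ give (iii). ∎

**Proof of Lemma C.5.** The formula for $\dot\eta$ is immediate. Since $r_\theta-J=(I-P)V_\theta$, we have $\mathbb E[\delta\mid s]=-y-(I-P)e(s)$. This gives the formulas for $\dot\omega$ and $\bar g$.

The score $\psi_\theta$ has mean zero given $s$. By (2),
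$$\mathbb E[\delta\,\langle\psi_\theta,u\rangle]=\partial_uJ+\mu\big((\partial_uP)e\big).$$
Differentiating $\mu(I-P)=0$ shows that the last term equals $(\partial_u\mu)((I-P)e)=\mathcal E(e,\xi^{(1)}_{\theta,u})$. ∎

## H Proof of Supporting Lemmas

**Proof of Lemma F.1.** In part (a), Lemma C.3 and (8) give $|e|_\theta\le C_0(\|z\|_A+\bar\epsilon)$. Also
$$\|z\|_A^2=\langle z,F\rangle\le\|z\|\|F\|.$$
Using $\bar\epsilon\|z\|\le C_0\|z\|_A$ here gives $\bar\epsilon\|z\|_A\le C_0\|F\|$, which proves the first claim. Using $\|z\|\le R+C_0$ instead proves the second.

In part (b), put $v=\omega-\omega^*(\theta)$ and $f=e-\phi^\top v$. Then $f=N_\omega-N_{\omega^*}+\widehat V_{\omega^*}-V_\theta$, so (6) gives $|f|_\theta\le\|v\|/R+\epsilon_{\rm app}$. By (7) and (8),
$$\|v\|^2\le C_0\|v\|_A^2=C_0\big(\langle F,v\rangle-\mathcal E(f,\phi^\top v)\big)\le C_0\|v\|\big(\|F\|+\|v\|/R+\epsilon_{\rm app}\big).$$
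For $R\ge2C_0$, this gives $\|v\|\le C_0(\|F\|+\epsilon_{\rm app})$. The same bound follows for $|e|_\theta\le L\|v\|+|f|_\theta$. ∎

**Proof of Lemma F.2.** By Lemma C.2, Lemma C.4 applies to $A_\theta$ with $M=C_0$, and $\|\partial_u^jA_\theta\|_{\rm rel}\le C_0$. So $A_\theta$ and $Q=Q(A_\theta)$ are bounded by $C_0$, together with their first two derivatives in $\theta$. By Lemma C.3, $z$ and $F$ are bounded and have bounded Lipschitz derivatives, all with constant $C$. Also $\|D_\omega F\|\le C_0$.

Since $R^2-\|\omega\|^2\ge0$, the quantity $\Lambda^2$ is twice the squared distance from $(F,R^2-\|\omega\|^2)$ to the convex cone $\{(v,t):\|v\|\le t\}$. The squared distance to a closed convex set has a 2-Lipschitz gradient. This proves the regularity of $\Psi$.

We have $0\le\Lambda\le\|F\|$. Put $\hat F=F/\|F\|$, with $\hat F=0$ if $F=0$. Then
$$\langle\nabla_\omega\Psi,v\rangle=2\langle Qz,v-(D_\omega x)v\rangle+\frac{2\Lambda}R\Big(\langle\hat F,(D_\omega F)v\rangle+2\langle\omega,v\rangle\Big),\tag{25}$$
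$$\partial_u\Psi=\langle z,DQ[\partial_uA_\theta]z\rangle-2\langle Qz,\partial_ux\rangle+\frac{2\Lambda}R\langle\hat F,\partial_uF\rangle.$$

(i) Both bounds follow from these formulas, Lemma C.4(i)–(ii) and $\|z\|\le R+C_0$.

(ii) Take $v=F$ in (25). We have $2\langle Qz,F\rangle=\|F\|^2$ and $\|D_\omega x\|\le C_0/R$. Moreover,
$$\langle\omega,F\rangle=\|z\|_A^2+\langle x,F\rangle\ge-C_0\|F\|.$$
So each term other than $\|F\|^2$ is at least $-C_0\|F\|^2/R$.

(iii) Take $v=\omega$ with $\|\omega\|=R$, so that $\Lambda=\|F\|$. The vector $\omega-(D_\omega x)\omega$ differs from $z$ by at most $C_0$. Since $\langle Qz,z\rangle\ge0$, the first term of (25) is at least $-C_0\|F\|$. The second is at least $(4R-C_0)\|F\|$. Their sum is nonnegative for $R\ge R_0$. ∎

**Proof of Lemma F.3.** By Lemmas C.1 and F.2, $U$ and $\nabla U$ are bounded by $C'$ on the convex set $\mathcal X$, and $\nabla U$ is $C'$-Lipschitz. By Assumptions 4.1 and 4.3, $h(\cdot,O)$ is bounded and Lipschitz with constant $C$, uniformly in $O$. In particular $\|X_{t+1}-X_t\|\le C\beta$.

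*Step 1: projection.* We can write
$$X_{t+1}-X_t=\beta h(X_t,O_t)-(0,\nu_t\omega_{t+1},0),$$
where $\nu_t\ge0$, and $\nu_t>0$ only if $\|\omega_{t+1}\|=R$. Expand $U$ at $X_{t+1}$ and use Lemma F.2(iii):
$$U(X_{t+1})-U(X_t)\le\langle\nabla U(X_{t+1}),X_{t+1}-X_t\rangle+C'\beta^2\le\beta\langle\nabla U(X_{t+1}),h(X_t,O_t)\rangle+C'\beta^2.$$
Put $f_t=\langle\nabla U(X_t),h(X_t,O_t)\rangle$. Since $\nabla U$ is Lipschitz, the right side is at most $\beta f_t+C'\beta^2$. Summing over $t$ gives
$$-\sum_{t<T}f_t\le C'(\beta^{-1}+\beta T).\tag{26}$$

*Step 2: the Poisson equation.* Let $f(X,s)$ be the mean of $\langle\nabla U(X),h(X,O)\rangle$ over $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$. Its mean under $\mu_\theta$ is $\dot U(X)$. Put $\hat f(X,\cdot)=Z_\theta f(X,\cdot)$, so that
$$f-\dot U=\hat f-P_\theta\hat f.$$
By Lemma C.1(i) and its proof, $f$ and $\hat f$ are bounded and Lipschitz in $X$ with constant $C'$, uniformly in $s$. Define
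$$M_t=f_t-f(X_t,s_t)+\hat f(X_t,s_{t+1})-\big(P_{\theta_t}\hat f(X_t,\cdot)\big)(s_t).$$
These variables are bounded by $C'$ and have mean zero given the history through $s_t$. Moreover,
$$f_t=\dot U(X_t)+M_t+\hat f(X_t,s_t)-\hat f(X_t,s_{t+1}).$$
Replacing $\hat f(X_t,s_{t+1})$ by $\hat f(X_{t+1},s_{t+1})$ costs at most $C'\beta$ per step and makes the last two terms telescope. Their sum over $t<T$ is therefore at most $C'(1+\beta T)$. Combining this with (26) and $\beta=T^{-1/2}$ proves the lemma. ∎
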